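# Super Relaxations Beyond the Mean-Square Threshold in Stochastic Projection Methods for Feasibility Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic block-iterative subgradient projections method of Combettes and Madariaga tolerates a random relaxation $\lambda$ exceeding 2, provided that $\mu=\mathsf E(\lambda(2-\lambda))>0$. We ask whether almost sure convergence really ends there, for bounded, nonconstant, i.i.d. relaxations. Over all convex feasibility problems, the exact condition is shown to be $\mu\geqslant0$. Linear equations behave differently. When each iteration uses one exact projection onto a randomly drawn affine subspace of $\mathbb R^N$, almost sure linear convergence persists for negative values of $\mu$ of order $1/N$, although the mean-square error then grows exponentially. This margin depends neither on the number of subspaces nor on their conditioning, and its order in $N$ is optimal. When all the affine subspaces are activated with equal weights, a logarithmic moment condition suffices, which allows for $\mathsf E\lambda>2$.**

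***Index Terms*—Convex feasibility, random matrix products, randomized Kaczmarz method, super relaxation.**

## I. Introduction

We are concerned with the following problem.

**Problem 1** *Given convex functions $f_1,\dots,f_p$ from $\mathbb R^N$ to $\mathbb R$, set $C_k=\{x\in\mathbb R^N\mid f_k(x)\leqslant0\}$ and suppose that $Z=\bigcap_{k=1}^pC_k\neq\varnothing$. Find a point in $Z$.*

Projection methods for Problem 1 traditionally employ relaxations in $]0,2[$. In [5], [6], Combettes and Madariaga randomized the extrapolated parallel methods of [4], [14]. They proved almost sure convergence for random *super relaxations* $(\lambda_n)_{n\in\mathbb N}$, which may exceed 2, subject to

$$\inf_{n\in\mathbb N}\mathsf E\big(\lambda_n(2-\lambda_n)\big)>0.\tag{1}$$

Condition (1) makes the mean-square error decrease. However, the guarantee it is used for concerns individual trajectories, which may converge while their second moments explode. It is therefore natural to ask whether (1) is a limit of the algorithm or only of its analysis. For bounded, nonconstant, i.i.d. relaxations with $\mu=\mathsf E(\lambda_n(2-\lambda_n))$, we obtain the following answers.

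- Almost sure convergence holds on every instance of Problem 1 if and only if $\mu\geqslant0$. Counterexamples exist in the plane and, under a logarithmic integrability condition, even with exact projections onto half-planes.
- Our main result is that, for affine subspaces activated one at a time by exact projections, the frontier lies strictly beyond $\mu=0$. The margin is explicit, uniform over all such problems in $\mathbb R^N$, and of the optimal order $1/N$.
- For affine subspaces activated all at once with equal weights, a logarithmic condition which does not involve $N$ is sufficient.

The results are stated in Section II-C and proved in Section III.

## II. The admissible range of super relaxations

### A. Notation

We write $\langle\cdot\,|\,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\operatorname{proj}_C$ and $d_C$ for the projector onto and the distance to $C$, and $\operatorname{tr}$ for the trace. Throughout, $\rho\in[2,+\infty[$ and $\lambda$ is a $]0,\rho]$-valued random variable which is not a.s. constant. We set

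$$\xi=\lambda(2-\lambda),\quad\mu=\mathsf E\xi,\quad w=\mathsf E\xi^2,\quad v=\mathsf E\lambda^4-\frac{(\mathsf E\lambda^3)^2}{\mathsf E\lambda^2}.\tag{2}$$

Since $v=\min_{c\in\mathbb R}\mathsf E(\lambda^2(\lambda-c)^2)$, we have $0<v\leqslant w$. A random sequence $(x_n)_{n\in\mathbb N}$ *diverges exponentially* if $\varliminf n^{-1}\log\|x_n\|>0$ a.s.

### B. Subgradient projectors and affine problems

Let $g_k$ be a Borel selection of $\partial f_k$. The subgradient projector $G_k$ is given by $G_kx=x-f_k(x)g_k(x)/\|g_k(x)\|^2$ if $f_k(x)>0$, and by $G_kx=x$ otherwise. The choice $f_k=d_{C_k}$ yields the exact projector $G_k=\operatorname{proj}_{C_k}$.

We call Problem 1 *affine* if each $C_k$ is an affine subspace, $f_k=d_{C_k}$, and $Z\neq\mathbb R^N$. In that case, $\Pi_k$ is the orthogonal projector onto $(C_k-C_k)^\perp$ and

$$A=\frac1p\sum_{k=1}^p\Pi_k.$$

We denote by $m\leqslant N$ the rank of $A$, which is the codimension of $Z$, and by $\sigma\in\,]0,1]$ its smallest nonzero eigenvalue.

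### C. Algorithm and convergence

Here is the method of [5] with i.i.d. relaxations. We denote by $\mathcal F_n$ the σ-algebra generated by all the variables drawn before iteration $n$.

**Algorithm 2** Fix $x_0\in\mathbb R^N$, an integer $M\geqslant1$, and $\delta\in\,]0,1/M[$. At iteration $n$:

1. Draw indices $(k_{i,n})_{1\leqslant i\leqslant M}$, each uniform on $\{1,\dots,p\}$ and independent of $\mathcal F_n$, and weights $(\beta_{i,n})_{1\leqslant i\leqslant M}$ in $[\delta,1]$ with sum 1.
2. Set $p_{i,n}=G_{k_{i,n}}x_n$ and $p_n=\sum_i\beta_{i,n}p_{i,n}$.
3. Set $L_n=\sum_i\beta_{i,n}\|p_{i,n}-x_n\|^2/\|p_n-x_n\|^2$ if $p_n\neq x_n$, and $L_n=1$ otherwise.
4. Draw a copy $\lambda_n$ of $\lambda$, independently of everything drawn so far, and set $x_{n+1}=x_n+\lambda_nL_n(p_n-x_n)$.

We first settle the general convex case.

**Theorem 3** *The following hold for Algorithm 2.*

(i) *If $\mu\geqslant0$, then $(x_n)_{n\in\mathbb N}$ converges a.s. and in $L^1$ to a $Z$-valued random variable. If $\mu>0$, it also converges in $L^2$.*

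(ii) *If $\mu<0$, there is an instance with $N=2$ and $p=1$, and a point $x_0$, such that $(x_n)_{n\in\mathbb N}$ diverges exponentially for every $M$.*

(iii) *If $\mu<0$ and $\mathsf E\log|1-\lambda|>-\infty$, there is a finite family of half-planes in $\mathbb R^2$ with $Z=\{0\}$ such that, with exact projectors and $M=1$, $(x_n)_{n\in\mathbb N}$ diverges exponentially from every $x_0\neq0$.*

The main theorem shows that linear equations cannot replace the linear inequalities in (iii). It covers the randomized Kaczmarz method and its variants with exact block projections.

**Theorem 4** *Suppose that Problem 1 is affine, that $M=1$, and that*

$$\mu\geqslant-v\varepsilon,\quad\text{where}\quad\varepsilon=\frac1{24\max\{m,\rho^2\}}.\tag{3}$$

*Set $\bar x=\operatorname{proj}_Zx_0$ and $\chi=1-v\varepsilon\sigma/2$. Then $\chi\in\,]0,1[$,*

$$(\forall n\in\mathbb N)\quad\mathsf E\|x_n-\bar x\|^{4/3}\leqslant3m^{1/3}(n+1)\chi^nd_Z^{4/3}(x_0),\tag{4}$$

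*and $\varlimsup\|x_n-\bar x\|^{1/n}\leqslant\chi^{3/4}$ a.s. At the same time, if $\mu\leqslant0$,*

$$(\forall n\in\mathbb N)\quad\mathsf Ed_Z^2(x_n)\geqslant(1+|\mu|\sigma)^nd_Z^2(x_0).\tag{5}$$

Neither $p$ nor $\sigma$ appears in (3). The dimension, on the other hand, cannot be removed.

**Theorem 5** *Suppose that $N\geqslant4$, $\mathsf E\log|1-\lambda|>-\infty$, and $\mu<-3w/(2(N-3))$. Then there is an affine problem made of hyperplanes through the origin of $\mathbb R^N$ on which, with $M=1$, $(x_n)_{n\in\mathbb N}$ diverges exponentially from every $x_0\neq0$.*

Our last result concerns full activation. The value $-\infty$ is allowed in (6).

**Theorem 6** *Suppose that Problem 1 is affine, that $M=p$, that each $(k_{i,n})_{1\leqslant i\leqslant p}$ is a permutation of $\{1,\dots,p\}$, and that $\beta_{i,n}\equiv1/p$. If*

$$(\forall s\in\,]0,1])\quad\mathsf E\log|1-s\lambda|<0,\tag{6}$$

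*then $\varlimsup\|x_n-\operatorname{proj}_Zx_0\|^{1/n}<1$ a.s. If the inequality in (6) fails at $s=1$, then almost sure convergence to a solution fails on some affine problem.*

### D. Literature comparison

- The closest results are [5, Theorems 3 and 4]. They assume (1), and give convergence in $L^2$ under regularity conditions. The stochastic Fejér property is established in [6, Theorem 3.2] also for $\mu=0$, and we reuse that argument. However, the residuals are controlled there by a series whose terms all vanish when $\mu=0$. The rates of [7] for randomly relaxed Krasnosel'skiĭ–Mann iterations concern relaxations in the classical range.
- For linear systems, [13], [16], [17] prove mean-square rates. The steps larger than 2 in [13] stem from extrapolation. By (5), no mean-square convergence result can cover Theorem 4 when $\mu\leqslant0$.
- The gap between almost sure and mean-square stability of random linear recursions is classical [11]. It has been studied for adaptive filters [12] and stochastic gradient methods [2], [8], where almost sure stability is governed by a Lyapunov exponent of the given problem. The new feature of Theorem 4 is its uniformity. Expanding $\log\|x_n-\bar x\|$ directly gives only a margin proportional to $\sigma$, which can be arbitrarily small even for two lines in the plane.
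- Relaxations drawn at random in $[0,2]$ were used for steepest descent in [15]. Logarithmic moments as in (6) appear in [1], [10] for i.i.d. step sizes. In Theorem 6, the step $\lambda_nL_n$ depends on the iterate and the recursion is nonlinear.

The decomposition of the identity in Proposition 11 is modeled on John's theorem [9]. The spherical average behind Theorem 5 is standard for rotation-invariant matrix products [3].

### E. Examples of super relaxations

**Example 7** Let $\lambda$ be uniform on $]0,\rho]$. Then $\mu=\rho(3-\rho)/3$, $v=\rho^4/80$, and $w\to6/5$ as $\rho\to3$. Condition (1) reads $\rho<3$. Almost sure convergence holds:

- on all convex problems if and only if $\rho\leqslant3$;
- on all affine problems in $\mathbb R^N$ with $M=1$ if $N\geqslant10$ and $\rho\leqslant3+1/(24N)$, but not if $\rho=3+2/N$ and $N$ is large;
- on all affine problems activated as in Theorem 6 if and only if $\rho<\rho^*\approx4.59$.

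Here $\rho^*$ is the positive zero of $y\mapsto\int_0^y\log|1-t|\,dt$, a function which decreases on $[0,2]$ and increases afterwards.

**Example 8** Let $\lambda$ take the values $3/2$ and $\alpha>2$ with probability $1/2$ each. The choice $\alpha=2.3$ is used in [5]. For general convex problems, the exact range is $\alpha\leqslant1+\sqrt7/2\approx2.32$. In the setting of Theorem 6, it is $\alpha<3$. Indeed, $s\mapsto(1-3s/2)(1-\alpha s)$ is convex, equals 1 at 0 and $(\alpha-1)/2$ at 1, and is at least $-1/8$ when $\alpha\leqslant3$.

## III. Proofs

We write $\xi_n=\lambda_n(2-\lambda_n)$.

### A. Convergence on convex problems

*Proof of Theorem 3(i).* Let $z\in Z$ and set $d_n=L_n(x_n-p_n)$. The subgradient inequality gives $\langle x_n-z\,|\,x_n-p_{i,n}\rangle\geqslant\|x_n-p_{i,n}\|^2$. Averaging and using $L_n\geqslant1$, we get

$$\langle x_n-z\,|\,d_n\rangle\geqslant\|d_n\|^2\geqslant\delta\|x_n-p_{1,n}\|^2.\tag{7}$$

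Hence $\|d_n\|\leqslant\|x_n-z\|$ and

$$\|x_{n+1}-z\|^2\leqslant\|x_n-z\|^2-\xi_n\|d_n\|^2.\tag{8}$$

Thus $\|x_n-z\|^2$ and its majorant $\|x_0-z\|^2-\sum_{j<n}\xi_j\|d_j\|^2$ are nonnegative supermartingales. Both converge a.s., and therefore $\xi_n\|d_n\|^2\to0$ a.s.

Choose $\eta>0$ such that $\mathsf P(|\xi|\geqslant\eta)\geqslant\eta$. Fix $k$ and $\alpha>0$, and set $B_n=[\|G_kx_n-x_n\|\geqslant\alpha]$. By (7), the events $B_n\cap[k_{1,n}=k]\cap[|\xi_n|\geqslant\eta]$ occur finitely often a.s. By Lévy's conditional Borel–Cantelli lemma, their probabilities given $\mathcal F_n$ are a.s. summable. These probabilities are at least $(\eta/p)1_{B_n}$, so $G_kx_n-x_n\to0$ a.s.

Now $\max\{f_k(x_n),0\}=\|g_k(x_n)\|\,\|G_kx_n-x_n\|$, and $g_k$ is bounded on bounded sets. Hence the cluster points of the bounded sequence $(x_n)_{n\in\mathbb N}$ lie in $Z$ a.s. Using a countable dense subset of $Z$, we see that a.s. $\|x_n-z\|$ converges for all $z\in Z$. Taking for $z$ a cluster point proves almost sure convergence. Boundedness in $L^2$ yields convergence in $L^1$.

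If $\mu>0$, then $\mathsf E|1-\lambda|^q\leqslant1$ for some $q>2$. For $t\in[0,1]$, convexity gives $(1-t\xi)^{q/2}\leqslant1-t+t|1-\lambda|^q$. By (8), $(x_n)_{n\in\mathbb N}$ is bounded in $L^q$, and so it converges in $L^2$. ∎

### B. Divergence

Set $h(t)=\mathsf E\log(1-t\xi)$. Since $\log(1-y)\geqslant-y-y^2/(2(1-t))$ for $y\leqslant t$ and $t\in[0,1[$,

$$(\forall t\in[0,1[)\quad h(t)\geqslant-\mu t-\frac{wt^2}{2(1-t)}.\tag{9}$$

For $t\in[0,1]$, the number $1-t\xi$ lies between 1 and $(1-\lambda)^2$, whence

$$|\log(1-t\xi)|\leqslant2\big|\log|1-\lambda|\big|.\tag{10}$$

**Lemma 9** *Suppose that $\mathsf E\log|1-\lambda|>-\infty$, $M=1$, $x_0\neq0$, and each $G_k$ is the exact projector onto a hyperplane through 0 or onto a half-space bounded by one. Let $U=\log\|\cdot\|^2-\psi$, where $\psi$ is bounded and Borel. If there is $c>0$ such that $\mathsf E(U(x_{n+1})-U(x_n)\,|\,\mathcal F_n)\geqslant c$ for every $n$, then $(x_n)_{n\in\mathbb N}$ diverges exponentially.*

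*Proof.* We have $\|x_{n+1}\|^2=(1-t_n\xi_n)\|x_n\|^2$, where $t_n=\|x_n-p_n\|^2/\|x_n\|^2\in[0,1]$. By (10), $D_n=U(x_{n+1})-U(x_n)$ satisfies $|D_n|\leqslant y_n=2|\log|1-\lambda_n||+2\sup|\psi|$. The variables $y_n$ are i.i.d. and integrable, and $y_n$ is independent of $\mathcal F_n$. Apply the strong law for bounded martingale differences to the conditionally centered variables $D_n1_{[y_n\leqslant K]}$, and the usual strong law to $y_n1_{[y_n>K]}$. This gives $\varliminf n^{-1}\sum_{j<n}D_j\geqslant c-2\mathsf E(y_01_{[y_0>K]})$ a.s. Now let $K\to+\infty$. ∎

For the next two proofs, $\mu<0$ and $u(\alpha)=(\cos\alpha,\sin\alpha)$. By (9), we can fix an integer $r\geqslant18$ such that $\vartheta=\pi/r$ satisfies

$$\rho\sin3\vartheta\leqslant\tfrac12\quad\text{and}\quad(\forall t\in[0,\sin^23\vartheta])\quad h(t)\geqslant|\mu|t/2.\tag{11}$$

Note that subtracting $l\,u(\alpha)$ from $u(\phi)$, with $0\leqslant l\leqslant1/2$, turns it by at most $\pi/6$. The turn is clockwise if $\alpha\in\,]\phi,\phi+\pi[$.

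*Proof of Theorem 3(ii).* Let $f_1$ be the support function of the set of vectors

$$y_\pm(\alpha)=e^{\alpha\cot\vartheta}u\big(\pm(\alpha+\pi/2-\vartheta)\big),\quad0\leqslant\alpha\leqslant\pi/4.$$

Then $0\in Z$. Let $\phi\in[0,\pi/4]$. We have

$$\langle u(\phi)\,|\,y_-(\alpha)\rangle\leqslant\langle u(\phi)\,|\,y_+(\alpha)\rangle=e^{\alpha\cot\vartheta}\sin(\phi+\vartheta-\alpha).$$

The derivative of the last expression in $\alpha$ has the sign of $\sin(\phi-\alpha)$, so its maximum is at $\alpha=\phi$. At $x=\|x\|u(\phi)\neq0$ we may therefore select $g_1(x)=y_+(\phi)$, which gives

$$G_1x=x-\|x\|\sin\vartheta\;u(\phi+\pi/2-\vartheta).$$

Select symmetrically for $\phi\in[-\pi/4,0[$. Each step then turns the iterate toward the horizontal axis, possibly across it, by at most $\pi/6$. Hence the sector $|\phi|\leqslant\pi/4$ is invariant. Since $p=1$, we have $L_n\equiv1$. Starting at $x_0=u(0)$, we obtain $\|x_{n+1}\|^2=(1-\xi_n\sin^2\vartheta)\|x_n\|^2$, and so $n^{-1}\log\|x_n\|^2\to h(\sin^2\vartheta)>0$ a.s. ∎

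*Proof of Theorem 3(iii).* For $-r\leqslant j\leqslant r$, list the half-plane $H_j=\{x\mid\langle x\,|\,u(j\vartheta)\rangle\leqslant0\}$ with multiplicity $K^{|j|}$, where the integer $K$ is chosen below. Set $\ell=2\mathsf E|\log|1-\lambda||$. Since $\mu<0$, we can choose $C>0$ such that $C\sin(2\vartheta)\mathsf P(\lambda>1)\geqslant\ell+1$. For $x=\|x\|u(\phi)\neq0$, set $\psi(x)=C\max\{0,-\cos\phi\}$.

Let $D_j(\phi)$ be the expected increment of $U=\log\|\cdot\|^2-\psi$ when $H_j$ is activated at $x$. Its logarithmic part is $h(t_j)$, where $t_j=\max\{0,\cos(j\vartheta-\phi)\}^2$, and $D_j(\phi)\geqslant-\ell-C$ by (10). Set $c=\min\{1,|\mu|\sin^2(2\vartheta)/2\}$. We claim that, for each $\phi$, there is $i\in\{1,\dots,r\}$ such that

$$\max\{D_i(\phi),D_{-i}(\phi)\}\geqslant c\quad\text{and}\quad D_j(\phi)\geqslant0\ \text{ whenever }|j|\geqslant i.\tag{12}$$

By symmetry, we may take $\phi\in[0,\pi]$.

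If $\phi>\pi/2+2\vartheta$, take $i=r$. Activating $H_r=H_{-r}$ multiplies the first coordinate of $x$, which is negative, by $1-\lambda$. This never increases $\psi$, and it reduces $\psi$ to 0 when $\lambda>1$. Hence $D_{\pm r}(\phi)\geqslant1$.

Otherwise, define $i$ by $\phi+\pi/2-i\vartheta\in[2\vartheta,3\vartheta[$, and let $|j|\geqslant i$. Then $t_j\leqslant\sin^23\vartheta$ and $t_i\geqslant\sin^22\vartheta$. By (11), it remains to check that $\psi$ does not increase. The point $x$ turns by at most $\pi/6$. If $\phi\leqslant\pi/3$, then $\psi$ remains 0. If $\phi>\pi/3$, the normal of $H_j$ is $u(\alpha)$ with $\alpha\in[i\vartheta,2\pi-i\vartheta]\subset\,]\phi,\phi+\pi[$, so the turn is clockwise. This proves (12).

For $K\geqslant4r(\ell+C)/c$, we deduce that

$$\sum_jK^{|j|}D_j(\phi)\geqslant K^i\big(c-2r(\ell+C)/K\big)\geqslant c/2.$$

Dividing by $p=\sum_jK^{|j|}$, we conclude by Lemma 9. ∎

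*Proof of Theorem 5.* Let $a$ be uniform on the unit sphere and let $\|x\|=1$. Then $t=\langle a\,|\,x\rangle^2$ has the law $\mathrm{Beta}(1/2,(N-1)/2)$, so $\mathsf Et=1/N$ and $\mathsf E(t^2/(1-t))=3/(N(N-3))$. By (9), $\mathsf Eh(t)>0$. By (10), $h$ is continuous on $[0,1]$. The uniform law of large numbers on the compact sphere thus provides unit vectors $a_1,\dots,a_p$ such that $\min_{\|x\|=1}p^{-1}\sum_kh(\langle a_k\,|\,x\rangle^2)>0$. Apply Lemma 9 to $C_k=\{a_k\}^\perp$ with $\psi=0$. ∎

### C. Affine problems with single activation

In an affine problem, $x-G_kx=\Pi_k(x-\bar x)$, where $\bar x=\operatorname{proj}_Zx_0$. The errors $e_n=x_n-\bar x$ therefore stay in $(Z-Z)^\perp$, and $\|e_n\|=d_Z(x_n)$. We identify this space with $\mathbb R^m$. The eigenvalues of $A$ then lie in $[\sigma,1]$.

In this subsection, $M=1$ and (3) holds, so that $e_{n+1}=(I-\lambda_n\Pi_{k_{1,n}})e_n$. Set $b=\frac43\mathsf E\lambda$. Since $v\leqslant\rho^2\mathsf E\lambda^2$, we have $24v\varepsilon\leqslant\mathsf E\lambda^2\leqslant2\mathsf E\lambda+v\varepsilon$. Hence $23v\varepsilon\leqslant2\mathsf E\lambda$ and $(\mathsf E\lambda)^2\leqslant3\mathsf E\lambda$. In particular,

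$$2v\varepsilon\leqslant b\quad\text{and}\quad\chi\in\,]0,1[.\tag{13}$$

We begin with a scalar inequality which extracts a gain from the fluctuations of $\lambda$.

**Lemma 10** *Let $s$ and $\tau$ be real numbers such that $s^2\leqslant\tau$. Then*

$$\mathsf E(1-2\lambda s+\lambda^2\tau)^{2/3}\leqslant1-bs+(b-2v\varepsilon)\tau+4v\varepsilon^{4/3}\tau^{2/3}.$$

*Proof.* Set $\Delta=-2\lambda s+\lambda^2\tau\geqslant-1$ and $\zeta=\lambda(\lambda-\mathsf E\lambda^3/\mathsf E\lambda^2)$. Then $\mathsf E(\lambda\zeta)=0$ and $\mathsf E(\lambda^2\zeta)=\mathsf E\zeta^2=v$. Set $\theta=\min\{\tau,16\varepsilon\}$ and $\omega=\theta\zeta/4$. Then $\omega\leqslant4\varepsilon\rho^2\leqslant1/6$, and therefore

$$(1+2\omega+4\omega^2)(1-\omega)^2=1+\omega^2(1-6\omega+4\omega^2)\geqslant1.$$

Together with the arithmetic–geometric mean inequality, this gives

$$(1+\Delta)^{2/3}\leqslant\tfrac23(1-\omega)(1+\Delta)+\tfrac13(1-\omega)^{-2}\leqslant1+\tfrac23\Delta-\tfrac23\omega\Delta+\tfrac43\omega^2.$$

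By (3), $\frac23\mathsf E\Delta\leqslant b(\tau-s)+\frac23v\varepsilon\tau$. Consequently,

$$\begin{aligned}\mathsf E(1+\Delta)^{2/3}&\leqslant1+b(\tau-s)+v\Big(\frac{2\varepsilon\tau}3-\frac{\theta\tau}6+\frac{\theta^2}{12}\Big)\\&=1-bs+(b-2v\varepsilon)\tau+\frac{v\theta(32\varepsilon-\theta)}{12},\end{aligned}$$

where the equality is checked separately for $\theta=\tau$ and $\theta=16\varepsilon$. Finally, $\theta^{1/3}(32\varepsilon-\theta)\leqslant48\varepsilon^{4/3}$, the maximum being attained at $\theta=8\varepsilon$, and $\theta^{2/3}\leqslant\tau^{2/3}$. ∎

Let $\mathcal S$ be the cone of symmetric positive semidefinite $m\times m$ matrices and let $\mathcal D=\{R\in\mathcal S\mid\operatorname{tr}R=1\}$. Call $J\colon\mathcal S\to[0,+\infty[$ a *moment function* if it is positive on $\mathcal D$ and

$$J(R)=\int\big(\operatorname{tr}(YR)\big)^{2/3}\nu(dY)$$

for some finite measure $\nu$ carried by a bounded subset of $\mathcal S\smallsetminus\{0\}$. One iteration acts on such functions through

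$$(TJ)(R)=\frac1p\sum_{k=1}^p\mathsf EJ\big((I-\lambda\Pi_k)R(I-\lambda\Pi_k)\big).$$

We do not look for a function which $T$ decreases at every point. Instead, we show that $T$ decreases *every* moment function on average over finitely many points adapted to that function.

**Proposition 11** *Let $J$ be a moment function. There exist a positive definite matrix $Q$, finitely many $R_j\in\mathcal D$, and numbers $c_j>0$ such that*

$$(\forall R\in\mathcal S)\quad J(R)^3\leqslant\operatorname{tr}(R)\operatorname{tr}(QR),\tag{14}$$

*with equality at each $R_j$, and*

$$\sum_jc_jR_j=I,\qquad\sum_jc_jJ(R_j)^2(TJ)(R_j)\leqslant\chi\operatorname{tr}Q.\tag{15}$$

*Proof. Step 1: contact points.* The convex hull of the graph of $J^3$ over $\mathcal D$ is compact. Hence the concave envelope $F$ of $J^3$ on $\mathcal D$ satisfies $F(I/m)=\sum_j(c_j/m)J(R_j)^3$ for some finite convex combination $I/m=\sum_j(c_j/m)R_j$ with $c_j>0$. Since $I/m$ is in the relative interior of $\mathcal D$, $F$ has an affine majorant which is exact at $I/m$. On $\mathcal D$, this majorant can be written as $R\mapsto\operatorname{tr}(QR)$ with $Q$ symmetric. It majorizes $J^3$, and exactness forces equality at each $R_j$. Since $J>0$ on $\mathcal D$, $Q$ is positive definite. Homogeneity gives (14).

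*Step 2: information at a contact point.* Fix $R=R_j$ and $\Pi=\Pi_k$, and set

$$q=\operatorname{tr}(QR)=J(R)^3,\quad t=\operatorname{tr}(\Pi R),\quad\alpha=\frac{\operatorname{tr}(Q\Pi R)}q,\quad\kappa=\frac{\operatorname{tr}(Q\Pi R\Pi)}q.$$

By (14), $J(R+lI)-J(R)=O(l)$ as $l\downarrow0$. This difference is at least $l^{2/3}\int_{[\operatorname{tr}(YR)=0]}(\operatorname{tr}Y)^{2/3}\nu(dY)$, so $\operatorname{tr}(YR)>0$ $\nu$-a.e. Let $\widehat{\mathsf E}$ denote integration with respect to the probability measure $(\operatorname{tr}(YR))^{2/3}\nu(dY)/J(R)$, and define

$$s(Y)=\frac{\operatorname{tr}(Y\Pi R)}{\operatorname{tr}(YR)},\qquad\tau(Y)=\frac{\operatorname{tr}(Y\Pi R\Pi)}{\operatorname{tr}(YR)}.$$

For $l\in\mathbb R$, the number $1-2ls+l^2\tau$ is the squared Frobenius norm of $Y^{1/2}(I-l\Pi)R^{1/2}$ divided by $\operatorname{tr}(YR)$. Thus $s^2\leqslant\tau$, the function $l\mapsto(1-2ls+l^2\tau)^{2/3}$ is convex, and

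$$\frac{J\big((I-l\Pi)R(I-l\Pi)\big)}{J(R)}=\widehat{\mathsf E}(1-2ls+l^2\tau)^{2/3}.\tag{16}$$

We claim that

$$\widehat{\mathsf E}\tau^{2/3}\leqslant(t\kappa)^{1/3},\qquad\widehat{\mathsf E}\tau\leqslant\frac{t+\kappa}2,\qquad\widehat{\mathsf E}s=\frac{t+\alpha}2.\tag{17}$$

The first relation is (14) at $\Pi R\Pi$. For $l>0$, (14) at $R+l\Pi R\Pi$ gives

$$\widehat{\mathsf E}(1+l\tau)^{2/3}\leqslant\big((1+lt)(1+l\kappa)\big)^{1/3}.$$

Subtracting 1, dividing by $l$, and using Fatou's lemma as $l\downarrow0$ yields the second relation. In particular, $s$ is integrable. Next, convexity, (16), and (14) give, for every $l\in\mathbb R$,

$$1-\tfrac43l\,\widehat{\mathsf E}s\leqslant\big((1-2lt+l^2t)(1-2l\alpha+l^2\kappa)\big)^{1/3}.$$

Both sides agree at $l=0$, hence so do their derivatives. This is the third relation.

*Step 3: summation.* Combining (16), Fubini's theorem, Lemma 10, (13), and (17), we obtain

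$$\frac{\mathsf EJ\big((I-\lambda\Pi)R(I-\lambda\Pi)\big)}{J(R)}\leqslant1+\frac b2(\kappa-\alpha)-v\varepsilon\big(t+\kappa-4(\varepsilon t\kappa)^{1/3}\big).\tag{18}$$

Moreover, $q\kappa=\operatorname{tr}\big((\Pi Q\Pi)(\Pi R\Pi)\big)\leqslant t\operatorname{tr}(Q\Pi)$. The arithmetic–geometric mean inequality and $\varepsilon\leqslant1/(24m)$ therefore give

$$4(\varepsilon t\kappa)^{1/3}\leqslant3\Big(\frac t2\cdot\frac t2\cdot\frac{256\,\varepsilon\operatorname{tr}(Q\Pi)}{27q}\Big)^{1/3}\leqslant t+\frac{\operatorname{tr}(Q\Pi)}{2mq}.$$

Insert this into (18), restore the index $j$, multiply by $c_jq_j$, and sum over $j$. The identity $\sum_jc_jR_j=I$ implies that

$$\sum_jc_j=m,\qquad\sum_jc_jq_j=\operatorname{tr}Q,\qquad\sum_jc_jq_j\kappa_j=\sum_jc_jq_j\alpha_j=\operatorname{tr}(Q\Pi).$$

The terms containing $b$ thus cancel, and

$$\sum_jc_jJ(R_j)^2\,\mathsf EJ\big((I-\lambda\Pi)R_j(I-\lambda\Pi)\big)\leqslant\operatorname{tr}Q-\frac{v\varepsilon}2\operatorname{tr}(Q\Pi).$$

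Averaging over $\Pi=\Pi_1,\dots,\Pi_p$ and using $\operatorname{tr}(QA)\geqslant\sigma\operatorname{tr}Q$ proves (15). ∎

*Proof of Theorem 4.* Define $X_0=I$ and $X_{i+1}=(I-\lambda_i\Pi_{k_{1,i}})X_i$, so that $e_i=X_ie_0$. Set $J_i(R)=\mathsf E(\operatorname{tr}(X_i^\top X_iR))^{2/3}$. Then $J_0=1$ on $\mathcal D$. Since the factors are i.i.d., conditioning on the first iteration gives $J_{i+1}=TJ_i$.

The case $n=0$ of (4) is clear. Fix $n\geqslant1$ and set

$$\gamma=\frac n{(n+1)\chi}\quad\text{and}\quad J=\sum_{i=0}^n\gamma^iJ_i.$$

Then $J$ is a moment function and $J\leqslant J_0+\gamma TJ$. Proposition 11 and Hölder's inequality give

$$\operatorname{tr}Q=\sum_jc_jJ(R_j)^3\leqslant\sum_jc_jJ(R_j)^2+\gamma\chi\operatorname{tr}Q\leqslant m^{1/3}(\operatorname{tr}Q)^{2/3}+\frac n{n+1}\operatorname{tr}Q.$$

Hence $(\operatorname{tr}Q)^{1/3}\leqslant m^{1/3}(n+1)$. By (14),

$$\gamma^n\mathsf E\|e_n\|^{4/3}\leqslant J(e_0e_0^\top)\leqslant m^{1/3}(n+1)\|e_0\|^{4/3}.$$

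Since $\gamma^{-n}\leqslant3\chi^n$, (4) follows. Markov's inequality and the Borel–Cantelli lemma give the almost sure rate. Finally, (5) follows from $\mathsf E(\|e_{n+1}\|^2\,|\,\mathcal F_n)=\|e_n\|^2-\mu\langle e_n\,|\,Ae_n\rangle$. ∎

### D. Affine problems with full activation

*Proof of Theorem 6.* With the errors $e_n\in\mathbb R^m$ defined as above, $e_{n+1}=e_n-\lambda_nL_nAe_n$. If $e_n\neq0$, then $L_n=\langle e_n\,|\,Ae_n\rangle/\|Ae_n\|^2\in[1,1/\sigma]$. Let $\sigma=\alpha_1\leqslant\dots\leqslant\alpha_m\leqslant1$ be the eigenvalues of $A$, and let $y_{j,n}$ be the coordinates of $e_n$ in an associated orthonormal basis. Then

$$y_{j,n+1}=(1-\lambda_n\alpha_jL_n)y_{j,n},\quad\text{with}\quad\alpha_jL_n\in[\sigma,1/\sigma].$$

As $\theta\downarrow0$, $(\mathsf E|1-s\lambda|^\theta-1)/\theta$ decreases to $\mathsf E\log|1-s\lambda|$. The open sets $\{s\mid\mathsf E|1-s\lambda|^\theta<1\}$ therefore increase and, by (6), they cover $[\sigma,1]$. By compactness, there exist $\theta$, $\eta$, and $\zeta$ in $]0,1[$ such that $\mathsf E|1-s\lambda|^\theta\leqslant\zeta$ for every $s\in[\sigma,1+\eta]$.

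On the other hand, if $\alpha_jL_n>1+\eta$, then

$$\eta\sigma^2y_{j,n}^2\leqslant(\alpha_jL_n-1)\|Ae_n\|^2=\sum_i\alpha_i(\alpha_j-\alpha_i)y_{i,n}^2\leqslant\sum_{i<j}y_{i,n}^2.$$

We distinguish these two cases conditionally on $\mathcal F_n$. With $C=(1+\rho/\sigma)^\theta(\eta\sigma^2)^{-\theta/2}$, we obtain

$$\mathsf E|y_{j,n+1}|^\theta\leqslant\zeta\,\mathsf E|y_{j,n}|^\theta+C\sum_{i<j}\mathsf E|y_{i,n}|^\theta.$$

The matrix of this system is nonnegative and triangular, with spectral radius $\zeta<1$. Thus $\mathsf E\|e_n\|^\theta$ decays geometrically, and the Borel–Cantelli lemma gives the first assertion.

For the second, take $N=p=1$, $C_1=\{0\}$, and $x_0=1$. Then $\log|x_n|=\sum_{j<n}\log|1-\lambda_j|$ is a random walk with integrable steps of nonnegative mean. Almost surely, it does not tend to $-\infty$. ∎

## IV. Conclusion

For bounded, nonconstant, i.i.d. super relaxations, $\mathsf E(\lambda(2-\lambda))\geqslant0$ is the exact condition under which Algorithm 2 converges almost surely on all convex feasibility problems. On affine problems, it can be violated. With single activation, the margin is of order $1/N$ regardless of conditioning. With full activation and equal weights, a dimension-free logarithmic condition suffices. We have not determined the best constant in (3), nor the margin on affine problems for intermediate batch sizes.

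## References

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, 2024. arXiv:2412.05790

[2] D. Chemnitz and M. Engel, Characterizing dynamical stability of stochastic gradient descent in overparameterized learning, 2024. arXiv:2407.20209

[3] J. E. Cohen and C. M. Newman, The stability of large random matrices and their products, *Ann. Probab.*, vol. 12, pp. 283–310, 1984.

[4] P. L. Combettes, Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections, *IEEE Trans. Image Process.*, vol. 6, pp. 493–506, 1997.

[5] P. L. Combettes and J. I. Madariaga, Stochastic block-iterative parallel subgradient projections method with super relaxations for convex feasibility.

[6] P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, 2025. arXiv:2504.02761

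[7] P. L. Combettes and J. I. Madariaga, Almost supermartingale extensions of Olivier's theorem, 2026. arXiv:2607.02489

[8] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, The heavy-tail phenomenon in SGD, *Proc. 38th Int. Conf. Machine Learn.*, 2021.

[9] F. John, Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. Interscience, New York, 1948.

[10] Z. Kalousek, Steepest descent method with random step lengths, *Found. Comput. Math.*, vol. 17, pp. 359–422, 2017.

[11] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.*, vol. 131, pp. 207–248, 1973.

[12] V. H. Nascimento and A. H. Sayed, On the learning mechanism of adaptive filters, *IEEE Trans. Signal Process.*, vol. 48, pp. 1609–1625, 2000.

[13] I. Necoara, Faster randomized block Kaczmarz algorithms, *SIAM J. Matrix Anal. Appl.*, vol. 40, pp. 1425–1452, 2019.

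[14] G. Pierra, Decomposition through formalization in a product space, *Math. Program.*, vol. 28, pp. 96–115, 1984.

[15] M. Raydan and B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, *Comput. Optim. Appl.*, vol. 21, pp. 155–167, 2002.

[16] P. Richtárik and M. Takáč, Stochastic reformulations of linear systems: Algorithms and convergence theory, *SIAM J. Matrix Anal. Appl.*, vol. 41, pp. 487–524, 2020.

[17] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, vol. 15, pp. 262–278, 2009.
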